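# A Short Proof of Strong Convergence for the Generalized Multiple-Set Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latif, Vahidi and Eslamian proved that a viscosity algorithm for a consistent generalized multiple-set split feasibility problem in real Hilbert spaces converges strongly to the solution of a variational inequality. We give a short, self-contained proof of their theorem under its original hypotheses: the weights stay away from zero, the step sizes stay away from the ends of the usual CQ interval, and the nonnegative viscosity parameters tend to zero with divergent sum. We show that the squared error, minus a multiple of the constraint residual, satisfies one linear recursion. The proof needs no preliminary bound on the iterates, no subsequences, no demiclosedness principle and no distinction of cases.

*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47N10, 65J15, 90C25.

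*Keywords.* Multiple-set split feasibility problem, Viscosity approximation, Variational inequality, Strong convergence.

## 1. Introduction

Many inverse problems place convex constraints both on an unknown and on linear measurements of it. Let $\mathcal H$ and $\mathcal K$ be real Hilbert spaces, let $C\subset\mathcal H$ and $Q\subset\mathcal K$ be nonempty closed convex sets, and let $\mathcal A:\mathcal H\to\mathcal K$ be bounded and linear. The split feasibility problem of Censor and Elfving [9] asks for $x\in C$ with $\mathcal Ax\in Q$. Its multiple-set version, motivated by radiation therapy planning, was introduced in [10].

The standard method for the split feasibility problem is Byrne's CQ algorithm [6],
$$x_{n+1}=P_C\big(I-\lambda\mathcal A^*(I-P_Q)\mathcal A\big)x_n,\qquad 0<\lambda<2/\|\mathcal A\|^2 .$$
In infinite dimensions its convergence is in general only weak, and Xu [20] obtained strong convergence by regularization. Latif, Vahidi and Eslamian [13] combined CQ steps with the viscosity method of Moudafi [16], in the form of Marino and Xu [15], to treat the following problem.

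**Definition 1.1.** Let $C_1,\dots,C_r\subset\mathcal H$ and $Q_1,\dots,Q_r\subset\mathcal K$ be nonempty closed convex sets, and let $\mathcal A_1,\dots,\mathcal A_m:\mathcal H\to\mathcal K$ be bounded linear operators. The *generalized multiple-set split feasibility problem* (GMSSFP) asks for a point of
$$\Omega=\{x\in\mathcal H:\ x\in C_i\ \text{ and }\ \mathcal A_kx\in Q_i\ \text{ for all } i,k\}.\tag{1}$$

The main result of [13], stated below as Theorem 3.1, gives strong convergence for $m=2$ and $\Omega\neq\emptyset$. Its proof first bounds the iterates and then separates two cases, according to whether the error is eventually monotone. It identifies weak cluster points by Opial's property, and it finishes with the lemmas of Xu [19] and Maingé [14] on real sequences.

General convergence theorems for schemes of this type are given by Aoyama and Kohsaka [1], Cegielski and Al-Musallam [7], and Cegielski, Reich and Zalas [8]. The case distinction can be moved into a lemma on real sequences, as in Saejung and Yotkaew [17]. One must then still bound the iterates and examine their weak cluster points along suitable subsequences. Recent proofs keep this pattern; see Sulaver [18, Theorem 4.3]. The closest result to ours is that of Barros, Behling, Guigues and Santos [3, Theorem 3.3]. They treat Halpern's iteration in finite dimensions under a descent condition of the form (6) below, using a subsequence lemma [3, Lemma 3.1].

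In this paper we prove the theorem of [13] without studying cluster points at all. The difficult term in the error estimate is $2\theta_n\langle v,x_{n+1}-x^\star\rangle$, where $\theta_n\to0$ and $v$ is normal to $\Omega$ at the expected limit $x^\star$. Up to harmless terms, the inner product is at most a fixed multiple of the constraint residual at $x_{n+1}$. The *next* CQ step lowers the squared error by another fixed multiple of the same residual. Because of the factor $\theta_n$, this gain eventually pays for the difficult term.

Bounding a normal functional by a penalty is an idea from the work of Attouch and Czarnecki [2] and from the penalty schemes in [5, 11], where it is used with a summability hypothesis. No such hypothesis is needed here. A related $\varepsilon$–$\delta$ treatment of the inner product appears in Kohlenbach's analysis [12] of the theorems of Browder and Wittmann. Our contribution is to combine the global bound of Lemma 2.3 with the quantity $E_n$ in (7), which we have not found done elsewhere.

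## 2. Preliminaries

We write $d(x,C)$ for the distance from $x$ to a nonempty closed convex set $C$, and $P_C$ for the metric projection onto $C$. Besides Banach's contraction principle, we use the following textbook facts (see, e.g., [4]).

- The function $d(\cdot,C)^2$ is convex and continuous, $P_C$ is nonexpansive, and $t=P_Cx$ if and only if
$$t\in C\quad\text{and}\quad\langle x-t,z-t\rangle\le0\quad\text{for all } z\in C.\tag{2}$$
- Bounded closed convex subsets of $\mathcal H$ are weakly compact. Hence a decreasing sequence of nonempty sets of this kind has a common point.
- A bounded self-adjoint operator $S$ satisfies $\|S\|=\sup_{\|x\|\le1}|\langle Sx,x\rangle|$.

**Definition 2.1.** A bounded linear operator $\mathcal B$ on $\mathcal H$ is *strongly positive with coefficient* $\overline\gamma>0$ if $\langle\mathcal Bx,x\rangle\ge\overline\gamma\|x\|^2$ for all $x\in\mathcal H$.

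We assume $\mathcal H\ne\{0\}$, so that $\overline\gamma\le\|\mathcal B\|$. If $\mathcal B$ is also self-adjoint and $0\le\theta\le\|\mathcal B\|^{-1}$, then $0\le\langle(I-\theta\mathcal B)x,x\rangle\le(1-\theta\overline\gamma)\|x\|^2$. The third fact therefore gives, as in [15],
$$\|I-\theta\mathcal B\|\le1-\theta\overline\gamma.\tag{3}$$

The first lemma is a form of the familiar descent estimate for a CQ step (compare [6, 20]).

**Lemma 2.2.** *Let $C\subset\mathcal H$ and $Q\subset\mathcal K$ be closed and convex, let $\mathcal A:\mathcal H\to\mathcal K$ be bounded and linear, and let $p\in C$ with $\mathcal Ap\in Q$. Let $\lambda>0$ satisfy $\kappa:=\|\mathcal A\|\sqrt{\lambda/2}\le1$. Then, for $x\in\mathcal H$ and $t=P_C(I-\lambda\mathcal A^*(I-P_Q)\mathcal A)x$,*
$$\|t-p\|^2\le\|x-p\|^2-(1-\kappa)\big(d(x,C)^2+2\lambda\,d(\mathcal Ax,Q)^2\big).$$

*Proof.* Put $w=\mathcal Ax-P_Q\mathcal Ax$. By (2) for $Q$, we have $\langle w,\mathcal Ax-\mathcal Ap\rangle\ge\|w\|^2$. Together with (2) for $C$, this gives
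$$\langle x-t,t-p\rangle\ge\lambda\langle w,\mathcal At-\mathcal Ap\rangle\ge\lambda\|w\|^2-\lambda\|\mathcal A\|\,\|w\|\,\|x-t\|.$$
Since $\lambda\|\mathcal A\|=\kappa\sqrt{2\lambda}$, it follows that
$$\begin{aligned}\|x-p\|^2-\|t-p\|^2&=\|x-t\|^2+2\langle x-t,t-p\rangle\\&\ge\|x-t\|^2+2\lambda\|w\|^2-2\kappa\sqrt{2\lambda}\,\|w\|\,\|x-t\|\\&\ge(1-\kappa)\big(\|x-t\|^2+2\lambda\|w\|^2\big).\end{aligned}$$
Finally, $\|x-t\|\ge d(x,C)$ and $\|w\|=d(\mathcal Ax,Q)$. □

The second lemma is the classical compactness argument behind exterior penalties. It concerns points of $\mathcal H$ and makes no reference to the iteration.

**Lemma 2.3.** *Let $R:\mathcal H\to[0,\infty)$ be convex and continuous, and let $p,v\in\mathcal H$ satisfy $\langle v,z-p\rangle\le0$ whenever $R(z)=0$. Then for all $\mu,\varepsilon>0$ there is $M>0$ such that*
$$2\langle v,x-p\rangle-\mu\|x-p\|^2\le\mu\varepsilon+MR(x)\qquad\text{for all }x\in\mathcal H.$$

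*Proof.* The sets
$$K_M=\{x:\ \mu\|x-p\|^2+\mu\varepsilon+MR(x)\le2\langle v,x-p\rangle\},\qquad M=1,2,\dots,$$
are closed, convex and decreasing, and they lie in the ball $\|x-p\|\le2\|v\|/\mu$. A common point $z$ would satisfy both $R(z)=0$ and $\langle v,z-p\rangle>0$, which is impossible. Hence some $K_M$ is empty. □

## 3. The Results

The following is [13, Theorem 3.1]. We make explicit that the parameters are nonnegative, as the proof in [13] also assumes. We read $2/0$ as $+\infty$.

**Theorem 3.1.** *Let $m=2$ in Definition 1.1 and suppose that $\Omega\ne\emptyset$. Let $h:\mathcal H\to\mathcal H$ be a contraction with constant $b\in(0,1)$. Let $\mathcal B$ be a self-adjoint, strongly positive bounded linear operator on $\mathcal H$ with coefficient $\overline\gamma$, and let $0<\gamma<\overline\gamma/b$. Write*
$$T^k_{n,i}=P_{C_i}\big(I-\lambda_{n,i}\mathcal A_k^*(I-P_{Q_i})\mathcal A_k\big).$$
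*Starting from any $x_0\in\mathcal H$, define*
$$\begin{cases}y_n=\alpha_nx_n+\sum_{i=1}^r\beta_{n,i}T^1_{n,i}x_n+\sum_{i=1}^r\gamma_{n,i}T^2_{n,i}x_n,\\[2pt] x_{n+1}=\theta_n\gamma h(x_n)+(I-\theta_n\mathcal B)y_n,\end{cases}\tag{4}$$
*where $\alpha_n,\beta_{n,i},\gamma_{n,i},\theta_n\ge0$ and $\alpha_n+\sum_i\beta_{n,i}+\sum_i\gamma_{n,i}=1$. Put $\Lambda=\min\{2/\|\mathcal A_1\|^2,\,2/\|\mathcal A_2\|^2\}$ and assume that*

*(i) $\liminf_n\alpha_n\beta_{n,i}>0$ and $\liminf_n\alpha_n\gamma_{n,i}>0$ for every $i$;*

*(ii) $\theta_n\to0$ and $\sum_n\theta_n=\infty$;*

*(iii) $0<\lambda_{n,i}<\Lambda$ and $0<\liminf_n\lambda_{n,i}\le\limsup_n\lambda_{n,i}<\Lambda$ for every $i$.*

*Then $\{x_n\}$ converges strongly to the unique $x^\star\in\Omega$ satisfying*
$$\langle(\mathcal B-\gamma h)x^\star,\,x-x^\star\rangle\ge0\qquad\text{for all }x\in\Omega.\tag{5}$$

*Proof.* Put $\mu=\overline\gamma-\gamma b>0$ and
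$$R(x)=\sum_{k=1}^2\sum_{i=1}^r\big(d(x,C_i)^2+d(\mathcal A_kx,Q_i)^2\big).$$
This function is nonnegative, convex and continuous, and its zero set is $\Omega$. In particular, $\Omega$ is closed and convex.

**Step 1: the limit.** Take $\theta=\|\mathcal B\|^{-1}$. By (3), the map $P_\Omega(I-\theta\mathcal B+\theta\gamma h)$ is a contraction with constant $1-\mu\theta$. By (2), its fixed points are exactly the solutions of (5) in $\Omega$. So $x^\star$ exists and is unique. Put
$$v=\gamma h(x^\star)-\mathcal Bx^\star,\qquad a_n=\|x_n-x^\star\|^2 .$$
Then (5) says that $\langle v,z-x^\star\rangle\le0$ whenever $R(z)=0$.

**Step 2: the gain from the CQ steps.** By (i) and (iii), the numbers $\beta_{n,i}$, $\gamma_{n,i}$, $\lambda_{n,i}$ and $1-\|\mathcal A_k\|\sqrt{\lambda_{n,i}/2}$ exceed a positive constant for all large $n$. Apply Lemma 2.2 with $p=x^\star$ to each $T^k_{n,i}x_n$, and use the convexity of $\|\cdot\|^2$. This yields a constant $c>0$ such that, for all large $n$,
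$$\|y_n-x^\star\|^2\le a_n-2cR(x_n).\tag{6}$$

**Step 3: the recursion.** Define
$$E_n=a_n-cR(x_n).\tag{7}$$
For large $n$, (6) gives $\|y_n-x^\star\|^2\le E_n-cR(x_n)$ and $a_n\le2E_n$. It therefore suffices to prove $\limsup_nE_n\le0$.

Fix $\varepsilon>0$, and take $M$ from Lemma 2.3 with $p=x^\star$. Choose $N$ so that, for all $n\ge N$, (6) holds, $2\theta_n\|\mathcal B\|\le1$ and $\theta_nM\le c$. Let $n\ge N$. By (4),
$$x_{n+1}-x^\star=(I-\theta_n\mathcal B)(y_n-x^\star)+\theta_n\gamma\big(h(x_n)-h(x^\star)\big)+\theta_nv .$$
Take the inner product with $2(x_{n+1}-x^\star)$, and use (3) and $2st\le s^2+t^2$:
$$2a_{n+1}\le(1-\theta_n\overline\gamma)\big(\|y_n-x^\star\|^2+a_{n+1}\big)+\theta_n\gamma b\,(a_n+a_{n+1})+2\theta_n\langle v,x_{n+1}-x^\star\rangle .$$
Equivalently,
$$a_{n+1}\le\Big[(1-\theta_n\overline\gamma)\|y_n-x^\star\|^2+\theta_n\gamma b\,a_n\Big]+\theta_n\Big[2\langle v,x_{n+1}-x^\star\rangle-\mu a_{n+1}\Big].\tag{8}$$
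Since $\theta_n\gamma b\le\theta_n\overline\gamma\le\frac12$, the first bracket is at most
$$(1-\theta_n\overline\gamma)\big(E_n-cR(x_n)\big)+\theta_n\gamma b\big(E_n+cR(x_n)\big)\le(1-\mu\theta_n)E_n .$$
By Lemma 2.3, the second bracket is at most $\mu\varepsilon+MR(x_{n+1})$. As $\theta_nM\le c$, subtracting $cR(x_{n+1})+\varepsilon$ from both sides of (8) gives
$$E_{n+1}-\varepsilon\le(1-\mu\theta_n)(E_n-\varepsilon)\qquad(n\ge N).\tag{9}$$
The factors $1-\mu\theta_n$ are positive, so (ii) gives
$$E_{n+1}-\varepsilon\le(E_N-\varepsilon)\prod_{j=N}^n(1-\mu\theta_j)\longrightarrow0 .$$
Thus $\limsup_nE_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to x^\star$. □

The definition of $y_n$ entered only in Step 2. Steps 1 and 3 therefore prove the following statement as well.

**Theorem 3.2.** *Let $R:\mathcal H\to[0,\infty)$ be convex and continuous, with nonempty zero set $\Omega$. Let $h$, $\mathcal B$, $\gamma$ and $\{\theta_n\}$ be as in Theorem 3.1. Suppose that sequences $\{x_n\}$ and $\{y_n\}$ in $\mathcal H$ satisfy $x_{n+1}=\theta_n\gamma h(x_n)+(I-\theta_n\mathcal B)y_n$ and that, for some $c>0$ and all large $n$,*
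$$\|y_n-p\|^2\le\|x_n-p\|^2-2cR(x_n)\qquad\text{for all }p\in\Omega .$$
*Then $\{x_n\}$ converges strongly to the unique solution of (5) in $\Omega$.*

Taking $\mathcal B=I$, $\gamma=1$, $h$ constant and $R=\max_i d(\cdot,C_i)^2$ gives [3, Theorem 3.3], now in any real Hilbert space. Step 2 works unchanged for any finite number of operators $\mathcal A_k$. It also uses (i) only to keep $\beta_{n,i}$ and $\gamma_{n,i}$ away from zero, so that weaker condition suffices and $\alpha_n=0$ is allowed.

The remaining results of [13] are special cases of Theorem 3.1.

**Corollary 3.3.** *Assume the hypotheses of Theorem 3.1.*

*(a) If $\mathcal B=I$ and $\gamma=1$, then $\{x_n\}$ converges strongly to the unique fixed point of $P_\Omega h$.*

*(b) If moreover $h\equiv u$, then the limit is $P_\Omega u$. For $u=0$ it is the solution of the GMSSFP of least norm.*

*Proof.* By (2), in case (a) the inequality (5) is equivalent to $x^\star=P_\Omega h(x^\star)$. Part (b) follows. □

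Part (a) is [13, Theorem 3.2]. Part (b) with $r=1$ gives [13, Theorem 3.3], once the three weights not attached to $u$ are divided by their sum, which is positive for large $n$. Finally, [13, Corollary 3.4] is Theorem 3.1 with $\mathcal A_1=\mathcal A_2$ and each CQ weight split into two equal parts.

## References

[1] K. Aoyama, F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl. 2014, 2014:17.

[2] H. Attouch, M.-O. Czarnecki, *Asymptotic behavior of coupled dynamical systems with multiscale aspects*, J. Differential Equations **248** (2010), 1315–1344.

[3] P. Barros, R. Behling, V. Guigues, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451.

[4] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

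[5] R. I. Boţ, E. R. Csetnek, *Forward-backward and Tseng's type penalty schemes for monotone inclusion problems*, arXiv:1306.0352.

[6] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems **18** (2002), 441–453.

[7] A. Cegielski, F. Al-Musallam, *Strong convergence of a hybrid steepest descent method for the split common fixed point problem*, Optimization **65** (2016), 1463–1476.

[8] A. Cegielski, S. Reich, R. Zalas, *Regular sequences of quasi-nonexpansive operators and their applications*, SIAM J. Optim. **28** (2018), 1508–1532.

[9] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

[10] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Problems **21** (2005), 2071–2084.

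[11] M.-O. Czarnecki, N. Noun, J. Peypouquet, *Splitting forward-backward penalty scheme for constrained variational problems*, arXiv:1408.0974.

[12] U. Kohlenbach, *On quantitative versions of theorems due to F. E. Browder and R. Wittmann*, Adv. Math. **226** (2011), 2764–2795.

[13] A. Latif, J. Vahidi, M. Eslamian, *Strong convergence for generalized multiple-set split feasibility problem*, Filomat **30** (2016), 459–467.

[14] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[15] G. Marino, H.-K. Xu, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **318** (2006), 43–52.

[16] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[17] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal. **75** (2012), 742–750.

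[18] E. Sulaver, *Strong viscosity convergence and weight-dependent rates for countable W-mapping systems*, arXiv:2612.42517.

[19] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.

[20] H.-K. Xu, *Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces*, Inverse Problems **26** (2010), 105018.
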